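\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\Dh}{\widehat{\Delta}_n}

\title{\textbf{\Large A Short Proof of Risk Efficiency in\\ Sequential Estimation of Gini Index}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:} De and Chattopadhyay showed that a purely sequential estimator of the Gini index is asymptotically optimal in both sample size and risk, assuming that $E(X^{16})$ and $E(X^{-24})$ are finite. This paper gives a short elementary proof of their theorem. Since the loss is bounded, the stopping time can be truncated to a narrow window around the optimal sample size, and Wald's identity then evaluates the risk. No reverse martingale or maximal inequality is used. The proof needs no negative moments, and $E(X^{10})<\infty$ suffices for all the original conclusions.}

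\section{INTRODUCTION}

Income inequality is commonly summarized by the Gini index. Let $X,X_1,X_2,\ldots$ be i.i.d.\ nonnegative incomes with distribution $F$ and mean $\mu\in(0,\infty)$. The index is
\begin{equation}
G_F=\frac{\Delta}{2\mu},\quad\text{where }\ \Delta=E|X_1-X_2|,
\end{equation}
and its usual estimator from $n\ge2$ observations with sample mean $\Xb$ is
\begin{equation}
G_n=\frac{\Dh}{2\Xb},\quad\text{where }\ \Dh=\binom n2^{-1}\sum_{1\le i<j\le n}|X_i-X_j|.
\end{equation}
When observations are costly, the sample size has to balance cost against estimation error. The best size depends on the unknown $F$, so it must be learned during sampling. This is the problem of minimum risk point estimation (MRPE). De and Chattopadhyay (2015) proposed a stopping rule for the Gini index and established its first-order optimality. Our purpose is to prove their theorem more simply.

\subsection{Literature Review and Our Contributions}

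\subsubsection{Literature on U-statistics}

The numerator $\Dh$ is a U-statistic, and we borrow two ideas from that subject. The first is the projection of Hoeffding (1948), which approximates a U-statistic by an i.i.d.\ average. For its counterpart for the Gini index, see Xu (2007) and Davidson (2009). The second, due to Sen (1960) and Sproule (1969), is to estimate the projection by averaging the kernel with one argument held fixed. The estimates we need in both cases are proved below.

\subsubsection{Literature on MRPE}

The problem goes back to Robbins (1959). Distribution-free solutions were given by Ghosh and Mukhopadhyay (1979) for a mean and by Sen and Ghosh (1981) for U-statistics. De and Chattopadhyay (2015) carried the reverse martingale method of the latter paper over to the ratio $G_n$. Theirs is the only proof of the theorem that we know. We keep its deterministic lower bound for the stopping time and its window around the optimal sample size. Sequential confidence intervals for $G_F$ are treated by Chattopadhyay and De (2015), who also make use of the bound $0\le G_n\le1$, and by Shivam et al.\ (2026).

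Another line of work rests on moments of stopped sums and uniform integrability; see Chow and Yu (1981), Chow and Martinsek (1982), Lai (1996), and de la Pe\~na and Lai (1997). Three standard devices of sequential analysis appear in our proof: Wald's second moment identity (Chow et al., 1965), the representation of a statistic as a perturbed random walk (Lai and Siegmund, 1977), and the control of a stopping time by a last exit time (Chow and Lai, 1975).

\subsubsection{Contributions of this paper}

The original proof uses eight auxiliary lemmas and a separate Taylor expansion of the mean square error. These rely in turn on maximal inequalities for reverse submartingales and on estimates from Sen and Ghosh (1981). We replace them by two lemmas about a \emph{fixed} sample size, both derived from one moment bound. Two observations make this possible.

First, $|G_n-G_F|\le1$. This lets us linearize $G_n$ without dividing by the sample mean. It also lets us change the stopping time on any event of sufficiently small probability, so we may force it into a narrow window. Second, $n(G_n-G_F)$ is a random walk plus a remainder that is bounded in $L^2$. Wald's identity gives the second moment of the stopped walk exactly. For the stopped remainder, it is enough to add up second moments over the window.

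Section 2 describes the procedure and states the two lemmas. Section 3 states the theorem, Section 4 discusses its hypotheses, and Section 5 concludes. The appendix contains the complete proof.

\section{SEQUENTIAL METHOD OF ESTIMATION}

Write $\|Y\|_r=(E|Y|^r)^{1/r}$ and $a(x)=E|x-X|$. Put $\sigma^2=\operatorname{Var}(X)$, $\sigma_1^2=\operatorname{Var}(a(X))$, $\tau=E(Xa(X))$, and
\[
\psi(x)=\frac{a(x)-G_F\,x-\Delta/2}{\mu},\qquad Z_n=\sum_{i=1}^n\psi(X_i).
\]
Since $E\,a(X)=\Delta$, the variable $\psi(X)$ has mean zero and variance
\begin{equation}\label{xi}
\xi^2=\frac{\sigma_1^2}{\mu^2}+\frac{\Delta^2\sigma^2}{4\mu^4}-\frac{\Delta}{\mu^3}(\tau-\mu\Delta).
\end{equation}
We assume $\xi>0$. This is implicit in the original theorem, which divides by a multiple of $\xi$. We set $G_n=0$ when $\Xb=0$. The inequality $|x-y|\le x+y$ for $x,y\ge0$ shows that $G_n$ and $G_F$ lie in $[0,1]$, so
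\begin{equation}\label{bounded}
|G_n-G_F|\le1.
\end{equation}

\begin{lemma}\label{linear}
If $E(X^8)<\infty$, then $n(G_n-G_F)=Z_n+D_n$, where $K=\sup_{n\ge2}\|D_n\|_2<\infty$.
\end{lemma}

In particular, $E(G_n-G_F)^2=\xi^2/n+O(n^{-3/2})$. For a fixed weight $A>0$ and a cost $c>0$ per observation, the risk of a sample of size $n$ is therefore
\begin{equation}\label{risk}
R_n(G_F)=AE(G_n-G_F)^2+cn=\frac{A\xi^2}{n}+cn+O(n^{-3/2}).
\end{equation}
The sum of the two leading terms is smallest at $n_c=\xi\sqrt{A/c}$, where it equals $2cn_c=2A\xi^2/n_c$. In $R_{n_c}(G_F)$ we round $n_c$ to either adjacent integer. By \eqref{risk},
\begin{equation}\label{oracle}
R_{n_c}(G_F)/(2cn_c)\to1\quad\text{as }c\downarrow0.
\end{equation}

To estimate $\xi$, let $S_n^2$ be the sample variance of $X_1,\ldots,X_n$ and let $s_{wn}^2$ be that of $2a_{1n},\ldots,2a_{nn}$, both with divisor $n-1$, where
\[
a_{jn}=\frac1{n-1}\sum_{i\le n,\ i\ne j}|X_i-X_j|.
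\]
Here $2a_{jn}$ equals the quantity $W_{jn}=n\Dh-(n-2)\Dh^{(j)}$ of De and Chattopadhyay (2015), in which $\Dh^{(j)}$ is computed with $X_j$ omitted. Their estimator of $\xi^2$ is
\begin{equation}\label{V}
V_n^2=\frac{s_{wn}^2}{4\Xb^2}+\frac{\Dh^2S_n^2}{4\Xb^4}-\frac{\Dh}{\Xb^3}\bigl(\widehat\tau_n-\Xb\Dh\bigr),
\end{equation}
where $\widehat\tau_n=\{n(n-1)\}^{-1}\sum_{i<j\le n}(X_i+X_j)|X_i-X_j|=n^{-1}\sum_jX_ja_{jn}$. The Cauchy--Schwarz inequality gives $|\widehat\tau_n-\Xb\Dh|\le S_ns_{wn}/2$, so the right side of \eqref{V} is nonnegative. We set $V_n=0$ when $\Xb=0$.

\begin{lemma}\label{tail}
If $E(X^p)<\infty$ for some $p\ge8$, then $P(|V_n-\xi|>\delta)=O(n^{-p/4})$ for each $\delta>0$.
\end{lemma}

Given a pilot sample size $m\ge2$ and a constant $\gamma>0$, the procedure stops at
\begin{equation}\label{rule}
N_c=\inf\Bigl\{n\ge m:\ n\ge\sqrt{A/c}\,\bigl(V_n+n^{-\gamma}\bigr)\Bigr\}
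\end{equation}
and reports $G_{N_c}$.

\section{THEORETICAL RESULTS}

The sequential procedure has risk
\begin{equation}
R_{N_c}(G_F)=AE(G_{N_c}-G_F)^2+cE(N_c).
\end{equation}

\begin{theorem}\label{main}
Suppose that $E(X^p)<\infty$ for some $p>8$, and let $\gamma>0$. Then $E(N_c)<\infty$ for every $c>0$, and the following hold as $c\downarrow0$.
\begin{itemize}
\item[(i)] $N_c/n_c\to1$ almost surely.
\item[(ii)] $E(N_c/n_c)\to1$. \textup{[First-order efficiency]}
\item[(iii)] If $\gamma<p/4-2$, then $R_{N_c}(G_F)/R_{n_c}(G_F)\to1$. \textup{[First-order risk efficiency]}
\end{itemize}
\end{theorem}

Theorem 3.1 of De and Chattopadhyay (2015) asserts (i), (ii), and (iii) for $\gamma\in(0,\frac12)$, provided $E(X^{16})$ and $E(X^{-24})$ are finite. It follows in full by taking $p=10$. Taking $p=16$ extends the range in (iii) to $\gamma\in(0,2)$. By \eqref{oracle}, the denominator in (iii) may equally be read as $2cn_c$.

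\section{EXTENSIONS AND DISCUSSIONS}

\subsection{Incomes Near Zero}

The condition $E(X^{-24})<\infty$ excludes the exponential and gamma distributions simulated by De and Chattopadhyay (2015). Theorem \ref{main} covers both. It also allows a positive fraction of the population to have no income.

\subsection{The Rule Without the Correction Term}

After their theorem, De and Chattopadhyay remark without proof that it remains valid when $n^{-\gamma}$ is deleted from \eqref{rule}. That remark is false without a further hypothesis. Let $X$ be uniform on $\{1,2\}$, so that all positive and negative moments are finite, $G_F=1/6$, and $\xi=1/18$. With probability $2^{1-m}$ the first $m$ observations coincide. In that case $V_m=G_m=0$, and the uncorrected rule stops at $m$ for every $c$. Thus (i) fails. The risk is at least $2^{1-m}A/36$ while $2cn_c\to0$, so (iii) fails too.

\section{CONCLUDING REMARKS}

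The sequential part of the proof, Section \ref{proofmain}, uses nothing about the Gini index beyond \eqref{bounded} and the conclusions of Lemmas \ref{linear} and \ref{tail}. It therefore applies to any bounded estimator for which these two fixed-sample statements hold. We have aimed at a short argument and do not claim that the moment condition is the weakest possible.

\section{APPENDIX: AUXILIARY RESULTS AND PROOFS}

Apart from elementary facts, we quote only the following form of the Marcinkiewicz--Zygmund inequality (Chow and Teicher, 1997, Section 10.3). If $Y_1,Y_2,\ldots$ are i.i.d.\ with $\|Y_1\|_r<\infty$ for some $r\ge2$, then
\begin{equation}\label{MZ}
\|\overline Y_n-EY_1\|_r\le C_r\|Y_1\|_r\,n^{-1/2},
\end{equation}
where $C_r$ depends only on $r$.

\subsection{A Moment Bound}

Suppose $E(X^p)<\infty$ with $p\ge8$. Let $f(x,y)=(x,y,x^2,xy,y^2)$. All our statistics are collected in the first of the two vectors
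\begin{equation}\label{theta}
\begin{aligned}
\theta_n&=\frac1n\sum_{j=1}^nf(X_j,a_{jn})
=\Bigl(\Xb,\ \Dh,\ \tfrac{n-1}{n}S_n^2+\Xb^2,\ \widehat\tau_n,\ \tfrac{n-1}{4n}s_{wn}^2+\Dh^2\Bigr),\\
\theta&=Ef(X,a(X))=\bigl(\mu,\ \Delta,\ \sigma^2+\mu^2,\ \tau,\ \sigma_1^2+\Delta^2\bigr).
\end{aligned}
\end{equation}
Given $X_j$, the variable $a_{jn}$ is an average of $n-1$ i.i.d.\ terms with mean $a(X_j)$. Applying \eqref{MZ} conditionally and integrating its $p$th power, we get
\[
\|a_{jn}-a(X_j)\|_p\le C_p\|X_1-X_2\|_p\,(n-1)^{-1/2}.
\]
For nonnegative arguments, $|f(x,y)-f(x,z)|\le(1+x+y+z)|y-z|$. Both $a_{jn}$ and $a(X_j)$ have $L^p$ norm at most $2\|X\|_p$. Hence, by the Cauchy--Schwarz inequality,
\[
\|f(X_j,a_{jn})-f(X_j,a(X_j))\|_{p/2}\le(1+5\|X\|_p)\,\|a_{jn}-a(X_j)\|_p=O(n^{-1/2}).
\]
Average over $j$, and apply \eqref{MZ} with $r=p/2$ to each coordinate of the i.i.d.\ vectors $f(X_j,a(X_j))$. This gives
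\begin{equation}\label{moment}
\|\theta_n-\theta\|_{p/2}=O(n^{-1/2}).
\end{equation}

\subsection{Proof of Lemma \ref{linear}}

Put $d_n=1-\Xb/\mu$ and $U_n=(\Dh/2-G_F\Xb)/\mu$. Both are linear functions of $\theta_n-\theta$, so their $L^4$ norms are $O(n^{-1/2})$ by \eqref{moment}. We have $(1-d_n)(G_n-G_F)=U_n$, also when $\Xb=0$. Multiplying by $1+d_n$ gives
\[
G_n-G_F=U_n+d_nU_n+d_n^2(G_n-G_F).
\]
It follows from \eqref{bounded} that
\begin{equation}\label{ratio}
\|n(G_n-G_F)-nU_n\|_2\le n\|d_n\|_4\|U_n\|_4+n\|d_n\|_4^2=O(1).
\end{equation}
Next, let $g(x,y)=|x-y|-a(x)-a(y)+\Delta$. By the definitions of $U_n$ and $Z_n$,
\[
\mu(nU_n-Z_n)=\frac n2(\Dh+\Delta)-\sum_{i=1}^na(X_i)=\frac1{n-1}\sum_{i<j\le n}g(X_i,X_j).
\]
The $\binom n2$ terms of the last sum are orthogonal, because $g$ is symmetric and $Eg(x,X)=0$ for every $x$. Thus $\|nU_n-Z_n\|_2=O(1)$, which together with \eqref{ratio} proves the lemma. \qed

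\subsection{Proof of Lemma \ref{tail}}

By \eqref{V} and \eqref{theta}, $V_n^2$ is a fixed rational function of $(\theta_n,1/n)$ whenever $\Xb>0$. Since $\mu>0$, this function is continuous at $(\theta,0)$, and by \eqref{xi} its value there is $\xi^2$. So there is an $\eta\in(0,\mu)$ such that, for all large $n$, $|\theta_n-\theta|\le\eta$ implies $|V_n-\xi|\le\delta$. By Markov's inequality and \eqref{moment}, $P(|\theta_n-\theta|>\eta)=O(n^{-p/4})$. \qed

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

Put $Q_n=(V_n+n^{-\gamma})/\xi$, so that $N_c$ is the first $n\ge m$ with $n\ge n_cQ_n$. Fix $\epsilon\in(0,1)$ and set
\[
k=\lfloor(1-\epsilon)n_c\rfloor,\qquad \ell=\lceil(1+\epsilon)n_c\rceil,\qquad t_c=(n_c/\xi)^{1/(1+\gamma)}.
\]
Let $L\ge m$ be the least integer such that $|Q_n-1|\le\epsilon$ for all $n\ge L$, with $L=\infty$ if there is none. It does not depend on $c$. By Lemma \ref{tail}, as $t\to\infty$,
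\begin{equation}\label{L}
P(L>t)\le\sum_{n\ge\lfloor t\rfloor}P(|Q_n-1|>\epsilon)=O(t^{1-p/4}).
\end{equation}
Since $p>8$, we have $E(L)<\infty$. The stopping condition holds at $n=\max(L,\ell)$, and it can hold only if $n^{1+\gamma}\ge\sqrt{A/c}$. Therefore
\begin{equation}\label{sandwich}
t_c\le N_c\le\max(L,\ell),
\end{equation}
and in particular $E(N_c)<\infty$. From now on, take $c$ so small that $k\ge2$ and $t_c\le\ell$. If $L\le t_c$, then \eqref{sandwich} gives $L\le N_c\le\ell$, and hence $N_c\ge n_cQ_{N_c}\ge k$. Thus
\begin{equation}\label{window}
L\le t_c\quad\Longrightarrow\quad k\le N_c\le\ell.
\end{equation}

\noindent\emph{(i)} Almost surely $L\le t_c$ for all small $c$, because $t_c\to\infty$. Apply \eqref{window} with $\epsilon=\frac12,\frac13,\ldots$.

\medskip
\noindent\emph{(ii)} By \eqref{sandwich}, $N_c/n_c\le L+3$. The claim follows from (i) by dominated convergence.

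\medskip
\noindent\emph{(iii)} Consider the truncated stopping time
\[
M=\min\{\max(N_c,k),\,\ell\}.
\]
By \eqref{bounded}, \eqref{window}, \eqref{L}, and the hypothesis $p/4-1>1+\gamma$,
\begin{equation}\label{swap}
\bigl|E(G_{N_c}-G_F)^2-E(G_M-G_F)^2\bigr|\le P(N_c\ne M)\le P(L>t_c)=o(1/n_c).
\end{equation}
Lemma \ref{linear} gives $M(G_M-G_F)=Z_M+D_M$. The event $\{M\ge i\}$ depends only on $X_1,\ldots,X_{i-1}$. Hence the terms of $Z_M=\sum_{i\le\ell}\psi(X_i)I(M\ge i)$ are orthogonal, with second moments $\xi^2P(M\ge i)$. This yields Wald's identity for $Z_M$, while $D_M$ is bounded by summing over the possible values of $M$:
\[
E(Z_M^2)=\xi^2E(M),\qquad E(D_M^2)\le\sum_{n=k}^{\ell}E(D_n^2)\le K^2(\ell-k+1).
\]
Since $k\le M\le\ell$, the triangle inequality gives
\[
\frac{\xi\sqrt k-K\sqrt{\ell-k+1}}{\ell}\ \le\ \|G_M-G_F\|_2\ \le\ \frac{\xi\sqrt\ell+K\sqrt{\ell-k+1}}{k}.
\]
Multiply by $\sqrt{n_c}$ and use \eqref{swap}. As $c\downarrow0$, the lower and upper limits of $\sqrt{n_c}\,\|G_{N_c}-G_F\|_2$ lie between
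\[
\frac{\xi\sqrt{1-\epsilon}-K\sqrt{2\epsilon}}{1+\epsilon}\qquad\text{and}\qquad\frac{\xi\sqrt{1+\epsilon}+K\sqrt{2\epsilon}}{1-\epsilon}.
\]
Letting $\epsilon\downarrow0$ shows that $n_cE(G_{N_c}-G_F)^2\to\xi^2$. Finally, by (ii) and $A/c=n_c^2/\xi^2$,
\[
\frac{R_{N_c}(G_F)}{2cn_c}=\frac{n_cE(G_{N_c}-G_F)^2}{2\xi^2}+\frac{E(N_c)}{2n_c}\to1.
\]
In view of \eqref{oracle}, this proves (iii). \qed

\section{REFERENCES}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chattopadhyay, B. and De, S. K. (2015), ``Estimation of Gini index within pre-specified error bound,'' arXiv:1503.08156. Journal version: Econometrics, 4 (2016).

Chow, Y. S. and Lai, T. L. (1975), ``Some one-sided theorems on the tail distribution of sample sums with applications to the last time and largest excess of boundary crossings,'' Transactions of the American Mathematical Society, 208, 51--72.

Chow, Y. S. and Martinsek, A. T. (1982), ``Bounded regret of a sequential procedure for estimation of the mean,'' The Annals of Statistics, 10, 909--914.

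Chow, Y. S., Robbins, H., and Teicher, H. (1965), ``Moments of randomly stopped sums,'' The Annals of Mathematical Statistics, 36, 789--799.

Chow, Y. S. and Teicher, H. (1997), Probability Theory: Independence, Interchangeability, Martingales, 3rd ed., Springer.

Chow, Y. S. and Yu, K. F. (1981), ``The performance of a sequential procedure for the estimation of the mean,'' The Annals of Statistics, 9, 184--189.

Davidson, R. (2009), ``Reliable inference for the Gini index,'' Journal of Econometrics, 150, 30--40.

De, S. K. and Chattopadhyay, B. (2015), ``Minimum risk point estimation of Gini index,'' arXiv:1503.08148. Journal version: Sankhy\=a B, 79 (2017). All statements and comparisons above refer to the 2015 text.

de la Pe\~na, V. H. and Lai, T. L. (1997), ``Moments of randomly stopped U-statistics,'' The Annals of Probability, 25, 2055--2081.

Ghosh, M. and Mukhopadhyay, N. (1979), ``Sequential point estimation of the mean when the distribution is unspecified,'' Communications in Statistics--Theory and Methods, 8, 637--652.

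Hoeffding, W. (1948), ``A class of statistics with asymptotically normal distribution,'' The Annals of Mathematical Statistics, 19, 293--325.

Lai, T. L. (1996), ``On uniform integrability and asymptotically risk-efficient sequential estimation,'' Sequential Analysis, 15, 237--251.

Lai, T. L. and Siegmund, D. (1977), ``A nonlinear renewal theory with applications to sequential analysis I,'' The Annals of Statistics, 5, 946--954.

Robbins, H. (1959), ``Sequential estimation of the mean of a normal population,'' in Probability and Statistics (Harald Cram\'er Volume), Almqvist and Wiksell, 235--245.

Sen, P. K. (1960), ``On some convergence properties of U-statistics,'' Calcutta Statistical Association Bulletin, 10, 1--18.

Sen, P. K. and Ghosh, M. (1981), ``Sequential point estimation of estimable parameters based on U-statistics,'' Sankhy\=a A, 43, 331--344.

Shivam, Chattopadhyay, B., and Hazra, N. K. (2026), ``Asymptotically optimal sequential confidence interval for the Gini index under complex household survey design with sub-stratification,'' arXiv:2602.21579.

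Sproule, R. (1969), ``A sequential fixed-width confidence interval for the mean of a U-statistic,'' Ph.D. thesis, University of North Carolina.

Xu, K. (2007), ``U-statistics and their asymptotic results for some inequality and poverty measures,'' Econometric Reviews, 26, 567--577.
\par}

\end{document}
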